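\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
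\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\la}{\underline{a}}
\newcommand{\ua}{\overline{a}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
\Large{\textbf{Confidence regions of minimal volume for the mode of an anisotropic regression function}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how small a confidence region for the mode of a regression function can be when the smoothness differs between coordinates, and whether one needs to know which coordinates are the smooth ones. For an arbitrary compact family of anisotropic H\"older classes of orders above two, we find the exact order of the minimal volume of an honest region, under both single stage and sequential sampling. The roughest direction typically dictates the accuracy of every coordinate of the mode, but the volume is governed by the harmonic mean of the orders. Knowing the orders only up to a permutation costs a constant factor, and knowing only their harmonic mean costs an explicit power of $\log n$. In the latter case the optimal volume is that of a hyperbolic cross, and every region made of a bounded number of convex sets loses a power of $n$. We identify this power as the value of an allocation game. In general, the optimal exponent for convex regions depends on the confidence level.
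\end{abstract}

\section{Introduction}
Suppose that an unknown function $f$ on $[0,1]^d$, $d\geq2$, is observed through the regression model
\begin{equation}\label{eq:model}
Y_i=f(\bX_i)+\xi_i,\qquad i=1,\dotsc,n,
\end{equation}
with independent $\mathrm{N}(0,\sigma^2)$ errors. We want a confidence region for the mode $\bmu$, the point at which $f$ is largest. In a response surface experiment, this region lists the factor settings that could still be the best one, and its volume measures how many of them remain.

When $f$ has the same H\"older order $\alpha$ in all directions, the minimax rate for $\bmu$ is $n^{-(\alpha-1)/(2\alpha+d)}$ if the design is chosen in advance (see \cite{AGT} and its references), and $n^{-(\alpha-1)/(2\alpha)}$ if it is chosen sequentially \cite{Chen,PT}. Belitser, Ghosal and van Zanten \cite{BGZ} reached the latter rate in two stages when $\alpha>1+\sqrt{1+d/2}$. Confidence regions for $\bmu$ go back to Box and Hunter \cite{BH} for quadratic surfaces, and Facer and M\"uller \cite{FM} gave a nonparametric treatment. For modes of densities, see \cite{GPVW,PK}.

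Yoo and Ghosal \cite{YG} allowed a different order $\alpha_k$ in each coordinate. They obtained posterior contraction rates for $\bmu$ in one and two stages, and single stage credible sets with frequentist coverage. They measured size by radius and took $\bm\alpha=(\alpha_1,\dotsc,\alpha_d)$ to be known. Their two-stage rate involves only $\min_k\alpha_k$.

This leads to a question that we have not seen asked. \emph{What does a confidence region for the mode gain from the smoother directions, and must we know which directions they are?} There are two reasons for pessimism. The inverse Hessian spreads the error of the roughest partial derivative over all coordinates of the mode. Moreover, honest confidence intervals for a local feature of $f$ cannot adapt to unknown smoothness \cite{Low,CL}. We show that there is nevertheless a polynomial gain in volume, and that nearly all of it is available without knowing the directions. With $\alpha^*$ the harmonic mean of $\alpha_1,\dotsc,\alpha_d$, the minimal volume has the following exact orders.
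\begin{center}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lcc}
\hline
What is known & Single stage & Sequential\\
\hline
$\bm\alpha$, or $\bm\alpha$ up to permutation & $n^{-\frac{d(\alpha^*-1)}{2\alpha^*+d}}$ & $n^{-\frac{d(\alpha^*-1)}{2\alpha^*}}$\\
$\alpha^*$ and a range for the $\alpha_k$ & $n^{-\frac{d(\alpha^*-1)}{2\alpha^*+d}}(\log n)^{d-1}$ & $\bigl(\frac{\log n}{n}\bigr)^{\frac{d(\alpha^*-1)}{2\alpha^*}}(\log n)^{d-1}$\\
\hline
\end{tabular}
\end{center}

The first part of the article treats single stage sampling for an arbitrary compact family of smoothness vectors. Each vector defines a box of gradients that the data cannot tell from zero, and the minimal volume is that of the union of these boxes. If the family consists of all vectors with a given harmonic mean, the union is a hyperbolic cross.

The second part treats sequential sampling. Different smoothness vectors now call for different step sizes, so they compete for observations. We characterize the minimal volume by a deterministic allocation problem and attain it in a fixed number of stages. Two stages suffice above the threshold of \cite{BGZ,YG}.

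The third part concerns boxes, ellipsoids and all other convex regions. We find the exact polynomial loss incurred by a union of $m$ convex sets. An unusual feature is that the exponent of $n$, and not just the constant, can change with the confidence level.

Several of our tools are classical. Inverting a test for a vanishing gradient is the idea of \cite{BH}, and taking a union of regions over submodels is the intersection-union principle \cite{Berger}. The local polynomial fit in the last stage follows \cite{BGZ,YG}. The lower bounds combine the identity of Pratt \cite{Pratt} with perturbations in the manner of \cite{Low}. For convex regions we use Boolean sums of smoothing operators \cite{Gordon}, and commuting kernels play a related role in adaptive estimation \cite{GL}.

Section \ref{sec:not} fixes the notation and assumptions, and Section \ref{sec:region} describes the region used in all our constructions. Sections \ref{sec:single}, \ref{sec:seq} and \ref{sec:convex} state the results of the three parts. Section \ref{sec:conc} lists open problems. The proofs are in Section \ref{sec:proofs}, with auxiliary lemmas in Section \ref{sec:app}.

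\section{Notations and assumptions}\label{sec:not}
We write $x_n\lesssim y_n$ if $x_n/y_n$ is bounded, and $x_n\asymp y_n$ if also $y_n\lesssim x_n$. The Euclidean norm is $\|\cdot\|$, and $|\bx|=\sum_kx_k$ for a vector with nonnegative entries. Vectors are compared coordinatewise, $\be_k$ is the $k$th unit vector, and $\bm1=(1,\dotsc,1)$. Let $\cB(\bx,r)$ be the closed ball, $\cQ(\beps)=\prod_k[-\epsilon_k,\epsilon_k]$, and let $\vol$ be Lebesgue measure. Partial derivatives are denoted by $D_k$, or by $D^{\br}$ for a multi-index $\br$.

It is convenient to index smoothness by the reciprocals $a_k=1/\alpha_k$, so that $|\ba|=d/\alpha^*$. Fix $0<\la<\ua<1/2$ and put $\cI=[\la,\ua]^d$. Thus all orders exceed two, as in \cite{YG}.

\begin{definition}
For $\ba\in\cI$ let $\ell_k=\lceil\alpha_k\rceil-1$. The anisotropic H\"older norm $\|f\|_{\ba}$ is the smallest $L$ such that, on $[0,1]^d$ and for every $k$,
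\[
|D_k^lf|\leq L\quad(0\leq l\leq\ell_k),\qquad |D_k^{\ell_k}f(\bx+t\be_k)-D_k^{\ell_k}f(\bx)|\leq L|t|^{\alpha_k-\ell_k}.
\]
\end{definition}
This is the standard norm. The one in \cite{YG} has integer orders and also bounds certain mixed derivatives. Fix $\lambda>0$, $0<\tau<1/4$ and $R\geq4d\lambda$. The class $\cF_{\ba}$ consists of the functions satisfying three assumptions.
\begin{enumerate}
\item $\|f\|_{\ba}\leq R$.
\item $f$ attains its maximum at a point $\bmu=\bmu(f)\in[\tau,1-\tau]^d$.
\item $f(\bmu)-f(\bx)\geq\lambda\|\bx-\bmu\|^2$ for all $\bx\in[0,1]^d$.
\end{enumerate}
Assumption 3 is a uniform version of well-separation and nondegeneracy of the maximum. Such an $f$ is twice continuously differentiable near $\bmu$ (Lemma \ref{lem:approx}), and we write $\bH=-\nabla^2f(\bmu)$. Note that $\cF_{\ba}\subset\cF_{\bb}$ if $\ba\leq\bb$.

Our knowledge of the smoothness is a nonempty compact set $\cA\subset\cI$, and $\cF_{\cA}=\bigcup_{\ba\in\cA}\cF_{\ba}$. We call $f_0$ \emph{interior} if, for every $\ba\in\cA$, it satisfies Assumptions 1--3 with $(R/2,2\tau,2\lambda)$ in place of $(R,\tau,\lambda)$. The quadratics
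\begin{equation}\label{eq:quad}
f_0(\bx)=-2\lambda\|\bx-\bz\|^2,\qquad\bz\in[2\tau,1-2\tau]^d,
\end{equation}
are always interior. The numbers $d,\la,\ua,R,\tau,\lambda,\sigma$ and the level $1-\gamma\in(0,1)$ are known, and constants $c,C$ may depend on them. Statements in probability about our procedures are uniform over the class under consideration.

In the \emph{single stage design}, the $\bX_i$ are i.i.d.\ uniform on $[0,1]^d$ and independent of the errors. In a \emph{sequential design}, $\bX_i$ is any measurable function of the earlier data and an independent randomizer. It has $K$ stages if the points are chosen in $K$ batches. A \emph{region} $\cC_n$ is a compact set, possibly empty, depending measurably on the data and the randomizer.

\begin{definition}
A region is \emph{honest} if $\liminf_n\inf_{f\in\cF_{\cA}}P_f(\bmu(f)\in\cC_n)\geq1-\gamma$. For either kind of design, we call $V_n$ the \emph{optimal volume} if both of the following hold.
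\begin{itemize}
\item[(U)] Some honest region satisfies $\vol(\cC_n)\leq CV_n$ for all data.
\item[(L)] For every design of that kind, honest region, interior $f_0$ and $\eta>0$, there is $c>0$ such that $\liminf_nP_{f_0}(\vol(\cC_n)\geq cV_n)\geq1-\gamma-\eta$.
\end{itemize}
\end{definition}
In particular, $V_n$ is then the order of the minimax expected volume.

\section{Regions induced by an estimated gradient}\label{sec:region}
Given a smooth estimate $\widehat f$, a closed ball $\cN$ and tolerances $\beps=(\epsilon_1,\dotsc,\epsilon_d)$, let $\cG$ be the convex hull of
\[
\{\bx\in\cN:|D_k\widehat f(\bx)|\leq\epsilon_k,\ k=1,\dotsc,d\}.
\]
Define $\cC(\widehat f,\cN,\beps)=\cG$ if $\vol(\cG)\leq(3/\lambda)^d\prod_k\epsilon_k$, and let it be empty otherwise. The volume is thereby controlled even when $\widehat f$ was tuned to the wrong smoothness. When it was tuned correctly, the next lemma shows that nothing is discarded.

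\begin{lemma}\label{lem:basic}
There are constants $r_0\in(0,\tau/2]$ and $t_1>0$ with the following property. Let $f\in\cF_{\ba}$ and $t\leq t_1$, let $\cN$ have radius at most $r_0/2$, and let $t^{1-a_k}\leq\epsilon_k\leq\lambda t^{1/2}/(2\sqrt d)$ for all $k$. If $\bmu\in\cN$ and $\sup_{\cN}|D_k\widehat f-D_kf|\leq\epsilon_k$ for all $k$, then
\[
\bmu\in\cC(\widehat f,\cN,\beps)=\cG\subset\bmu+3\bH^{-1}\cQ(\beps).
\]
\end{lemma}

\begin{remark}
The single stage credible set of \cite{YG} has a similar shape. At each of its points near $\bmu$, the $k$th partial derivative of the posterior mean is bounded by the radius of the $k$th credible band. The posterior mean is strongly concave there, so every chord parallel to the $k$th axis has at most the order of that radius. Hence the set is thinner than stated: the inscribed cube in Theorem 4.5(iii) of the arXiv version of \cite{YG}, whose side has the order of the largest radius, is possible only when the $\alpha_k$ are equal.
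\end{remark}

\section{Main results for the single stage design}\label{sec:single}
\subsection{Known smoothness}
For $\ba\in\cI$ put
\begin{equation}\label{eq:eps1}
s_n(\ba)=n^{-1/(2+|\ba|)},\qquad\epsilon_{n,k}(\ba)=s_n(\ba)^{1-a_k}.
\end{equation}
Fix an integer $p\geq1/\la$ and a smooth function $\varphi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dotsc,p$. With $s=s_n(\ba)$, let
\[
K_{\ba,t}(\bx)=\prod_{k=1}^dt^{-a_k}\varphi(x_k/t^{a_k}),\qquad\widehat f_{\ba}(\bx)=\frac1n\sum_{i=1}^nY_iK_{\ba,s}(\bx-\bX_i).
\]
Let $\widetilde\bmu_{\ba}$ maximize $\widehat f_{\ba}$ over $[\tau,1-\tau]^d$, and for a sufficiently large constant $\rho\geq1$ define
\[
\cC_{n,\ba}=\cC\bigl(\widehat f_{\ba},\cB(\widetilde\bmu_{\ba},s^{\ua}),\rho\beps_n(\ba)\bigr).
\]

\begin{theorem}\label{th:known}
Let $\cA=\{\ba\}$ and $\beps_n=\beps_n(\ba)$.
\begin{itemize}
\item[\rm(i)] The region $\cC_{n,\ba}$ is honest, and its volume is at most $C\prod_k\epsilon_{n,k}$. For each $\eta>0$ there is $L$ such that, for large $n$ and all $f\in\cF_{\ba}$, it lies in $\bmu+L\bH^{-1}\cQ(\beps_n)$ with probability at least $1-\eta$.
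\item[\rm(ii)] Let $\cC_n$ be any honest region, $f_0$ an interior function and $\eta>0$. There is $c>0$ such that, for every $\bu\neq\bm0$ and large $n$, the set $\{\bu^T\bx:\bx\in\cC_n\}$ has length at least
\[
c\sum_{k=1}^d|(\bH^{-1}\bu)_k|\,\epsilon_{n,k}
\]
with $P_{f_0}$-probability at least $1-\gamma-\eta$.
\end{itemize}
\end{theorem}

Thus one region has the optimal width in every direction, although it does not use $\bH$. Taking $\bu=\be_j$, we see that the accuracy for $\mu_j$ is set by the roughest coordinate $k$ with $(\bH^{-1})_{jk}\neq0$. For a generic Hessian, every coordinate therefore has the slowest rate. The gain appears only in the oblique combinations $(\bH\bmu)_k$, and so in the volume.

\subsection{Unknown smoothness}
Call $(\lfloor\log_2(1/\epsilon_k)\rfloor)_{k\leq d}$ the \emph{type} of a vector $\beps$. Group the elements of $\cA$ by the type of $\beps_n(\ba)$, and represent each group by its coordinatewise supremum $\bb$. Our region is the union of the sets $\cC_{n,\bb}$ over the representatives. No correction for multiplicity is needed, since only one member of the union has to cover the mode.

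\begin{theorem}\label{th:single}
For every compact $\cA\subset\cI$, the optimal volume under the single stage design is $\vol(\cU_n)$, where
\[
\cU_n=\bigcup_{\ba\in\cA}\cQ(\beps_n(\ba)).
\]
It is attained by the union just described.
\end{theorem}

For finite $\cA$, this is the order of the largest of the individual volumes. A continuum of possibilities adds a logarithmic factor.

\begin{corollary}\label{cor:single}
Let $\cA$ be a convex polytope and $\Lambda=\max_{\cA}|\ba|$. Suppose that the face $F=\{\ba\in\cA:|\ba|=\Lambda\}$ has dimension $q$. Then the optimal single stage volume is
\[
n^{-(d-\Lambda)/(2+\Lambda)}(\log n)^q.
\]
\end{corollary}

If only the harmonic mean is known, then $\cA=\{\ba\in\cI:|\ba|=\Lambda\}$, and $q=d-1$ provided $d\la<\Lambda<d\ua$. In this case $\cU_n$ is a union of centered boxes of equal volume, that is, a truncated hyperbolic cross. Because (L) holds even at quadratic functions, an honest region cannot adapt to the harmonic mean itself. What is almost free is ignorance of how the smoothness is distributed among the coordinates.

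\begin{remark}\label{rem:design}
No other design fixed in advance does better. For any such design, honest regions satisfy $\sup_{f\in\cF_{\cA}}\E_f\vol(\cC_n)\gtrsim\vol(\cU_n)$. This is proved together with Theorem \ref{th:single}.
\end{remark}

\section{Two-stage and sequential designs}\label{sec:seq}
Our procedure spends half of its budget on a pilot estimate. The following statement is essentially known \cite{BGZ,YG}, and we prove it for completeness.

\begin{proposition}[Pilot estimate]\label{prop:pilot}
There are $\delta>0$, an integer $K\geq2$ and a $(K-1)$-stage estimator $\widetilde\bmu\in[\tau,1-\tau]^d$, based on at most $n/2$ observations, such that
\[
\inf_{f\in\cF_{\cI}}P_f\bigl(\|\widetilde\bmu-\bmu\|\leq r_n\bigr)\to1,\qquad r_n=n^{-\ua/2-\delta}.
\]
If $1/\ua>1+\sqrt{1+d/2}$, one can take $K=2$.
\end{proposition}

The remaining observations must be divided among step sizes. An \emph{allocation} is an array $\bw=(w_{kl}:1\leq k\leq d,\ l\geq0)$ with $w_{kl}\geq\frac14(l+1)^{-2}$ and $\sum_lw_{kl}\leq1$ for each $k$. We read $w_{kl}$ as the share spent on step size $2^{-l}$ along axis $k$. Balancing the bias and standard deviation of a difference quotient gives the accuracy
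\begin{equation}\label{eq:eps2}
\epsilon_{n,k}(\ba,\bw)=\min_{l\geq0}\,2^l\max\bigl\{2^{-l/a_k},(nw_{kl})^{-1/2}\bigr\}.
\end{equation}

Given $\bw$, group the elements of $\cA$ by the type of $\beps_n(\ba,\bw)$, and again represent each group by its coordinatewise supremum. Let $J$ be the number of groups and $c_0$ a small constant. The last stage is as follows.
\begin{enumerate}
\item For each representative $\bb$, let $h_k=2^{-l}$, where $l$ attains the minimum defining $\epsilon_{n,k}(\bb,\bw)$. Take $\lceil c_0n/J\rceil$ observations at each point of the grid
\[
\{\widetilde\bmu+(i_1h_1,\dotsc,i_dh_d):i_1,\dotsc,i_d\in\{0,\dotsc,p\}\}.
\]
\item For each pair $(k,l)$ used in step 1, take $\lceil c_0nw_{kl}\rceil$ further observations at each of the points $\widetilde\bmu+i2^{-l}\be_k$, $i=0,\dotsc,p$. All grids with $h_k=2^{-l}$ share these observations.
\item For each $\bb$, let $\widehat f_{\bb}$ now be the polynomial of degree at most $p$ in each variable that interpolates the sample means on its grid. Report
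\begin{equation}\label{eq:union2}
\bigcup_{\bb}\cC\bigl(\widehat f_{\bb},\cB(\widetilde\bmu,r_n),\rho\beps_n(\bb,\bw)\bigr).
\end{equation}
\end{enumerate}

\begin{theorem}\label{th:seq}
For every compact $\cA\subset\cI$, the optimal volume under sequential designs is
\[
\inf_{\bw}\vol(\cU_n(\bw)),\qquad\text{where }\ \cU_n(\bw)=\bigcup_{\ba\in\cA}\cQ(\beps_n(\ba,\bw)).
\]
It is attained by the $K$-stage region \eqref{eq:union2}, with $\rho$ a large constant and $\bw$ achieving the infimum within a factor of two. If $\cA=\{\ba\}$, then Theorem \ref{th:known} holds with $\epsilon_{n,k}=n^{-(1-a_k)/2}$, part {\rm(i)} for this region and part {\rm(ii)} for all sequential designs.
\end{theorem}

\begin{corollary}\label{cor:seq}
Let $\Lambda=\max_{\cA}|\ba|$.
\begin{itemize}
\item[\rm(i)] If $\cA$ is finite, the optimal sequential volume is $n^{-(d-\Lambda)/2}$.
\item[\rm(ii)] Let $\cA$, $F$ and $q$ be as in Corollary \ref{cor:single}. Let $T$ be the set of coordinates that are not constant on $F$, and let $\kappa=\frac12\sum_{k\in T}(1-a_k)$, which is the same for all $\ba\in F$. Then the optimal sequential volume is
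\[
n^{-(d-\Lambda)/2}(\log n)^{q+\kappa}.
\]
\end{itemize}
\end{corollary}

We draw three conclusions.
\begin{enumerate}
\item The harmonic mean, which is absent from the two-stage rate of \cite{YG}, determines the sequential volume. For $\bm\alpha=(3,12)$, a square of optimal radius has area of order $n^{-16/24}$. The optimal area is $n^{-19/24}$, even if we do not know which coordinate is the smooth one.
\item The two logarithmic factors have different sources. The factor $(\log n)^q$ counts the arms of the cross, and $(\log n)^{\kappa}$ is the cost of spreading the design over step sizes. Fully sequential sampling removes neither.
\item When only $\alpha^*$ is known, there are about $(\log n)^{d-1}$ competing smoothness vectors, yet the effective sample size is $n/\log n$. This is due to the sharing in step 2.
\end{enumerate}

\section{Convex regions}\label{sec:convex}
The optimal regions above are unions of convex sets, and we now ask what is lost by insisting on a simpler shape. In this section all elements of $\cA$ have the same harmonic mean, say $|\ba|=\Lambda$. Put
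\[
t_n=n^{-1/(2+\Lambda)}\quad\text{(single stage)},\qquad t_n=n^{-1/2}\quad\text{(sequential)}.
\]
In both cases the optimal volume is $t_n^{d-\Lambda}$ up to logarithmic factors.

Consider the following game, a weakest-link variant of the Colonel Blotto game. Nature chooses $\ba\in\cA$. The statistician chooses $m$ random vectors $\bb^1,\dotsc,\bb^m\in\cI$, subject to the budget $|\bb^i|\leq B$ for each $i$, and wins if $\ba\leq\bb^i$ for some $i$. Let $\Gamma_m(\pi)$ be the least budget for which some strategy wins with probability at least $\pi$ against every $\ba\in\cA$.

\begin{theorem}\label{th:convex}
Fix $m\geq1$ and $\delta>0$, and let $\Gamma=\Gamma_m(1-\gamma)$. For either kind of design, the following hold.
\begin{itemize}
\item[\rm(i)] Some honest region is a union of at most $m$ convex sets and has $\vol(\cC_n)\leq t_n^{d-\Gamma-\delta}$ for large $n$.
\item[\rm(ii)] Every honest region that is a union of at most $m$ convex sets satisfies
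\[
\liminf_nP_{f_0}\bigl(\vol(\cC_n)\geq t_n^{d-\Gamma+\delta}\bigr)>0
\]
at each of the quadratics \eqref{eq:quad}.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:convex}
\begin{itemize}
\item[\rm(i)] If $\gamma<1/d$, then $\Gamma_1(1-\gamma)=\sum_k\max_{\ba\in\cA}a_k$.
\item[\rm(ii)] Suppose that exactly one coordinate is rough, and it is not known which, so that $\cA=\{\la\bm1+(\ua-\la)\be_k:k\leq d\}$. Then
\[
\Gamma_m(1-\gamma)=d\la+\left\lceil\frac{(1-\gamma)d}{m}\right\rceil(\ua-\la).
\]
\item[\rm(iii)] If $\cA$ is a convex polytope of dimension $q\geq1$, then $\Gamma_m(1-\gamma)-\Lambda\asymp m^{-1/q}$. If an honest region is a union of $m_n$ convex sets and its volume is at most $t_n^{d-\Lambda}$ times a fixed power of $\log n$, then $m_n\gtrsim(\log n/\log\log n)^q$.
\end{itemize}
\end{corollary}

By (i), a convex region at a high level must allow for the worst case in all coordinates at once. Part (ii) shows that the condition $\gamma<1/d$ is sharp, and that the exponent depends on the level. For $d=20$, an optimal convex region pays for 20 rough coordinates at level $99\%$, for 19 at level $95\%$ and for 18 at level $90\%$. An unrestricted region pays for one at every level.

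The construction for Theorem \ref{th:convex}(i) is randomized, but external randomness is not the cause of this effect. The randomizer can be replaced by $\bX_1$ in the single stage design, and by the difference of two observations at the same point in a sequential design.

\section{Conclusion and future works}\label{sec:conc}
We found the optimal volume of an honest region for the mode over any compact family of anisotropic H\"older classes of orders above two. The smooth directions reduce the volume by a power of $n$, and one need not know which they are, provided that the region is allowed to be nonconvex.

Several questions remain. We have not determined sharp constants, and for convex regions we have determined only the exponent. Our linearization requires all orders to exceed two, and we assume that the axes of anisotropy are the coordinate axes. Finally, our lower bounds apply to any credible set with honest coverage. It would be interesting to find a prior on $\bm\alpha$ whose highest posterior density sets attain them. By Corollary \ref{cor:convex}, a single inflated credible ellipsoid cannot do so when only $\alpha^*$ is known.

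\section{Proofs}\label{sec:proofs}
Let $\Omega=[\tau/2,1-\tau/2]^d$ and $\Omega'=[\tau/4,1-\tau/4]^d$. We extend $f$ by zero outside the unit cube and write $S_{\ba,t}f=K_{\ba,t}*f$, so that $\E\widehat f_{\ba}=S_{\ba,s}f$ for the kernel estimator.

Two elementary facts are used repeatedly. First, if $\beps$ has type $\bm j$, then $\cQ(\beps)$ lies in $\prod_k[-2^{-j_k},2^{-j_k}]$ and contains $\prod_k(2^{-j_k-2},2^{-j_k-1}]$. The latter cells are disjoint for distinct types. Hence, for any compact family of vectors in $(0,1]^d$,
\begin{equation}\label{eq:types}
\vol\Bigl(\bigcup_{\beps}\cQ(\beps)\Bigr)\asymp\sum_{\bm j}2^{-|\bm j|},
\end{equation}
where the sum is over the types that occur. Second, suppose that each point of a set $E$ of finite positive measure belongs to a random set $\cC$ with probability at least $\pi$. By Fubini's theorem, the covered fraction of $E$ has mean at least $\pi$. Since this fraction is at most one,
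\begin{equation}\label{eq:pratt}
P\bigl(\vol(\cC\cap E)\geq\eta\vol(E)\bigr)\geq\pi-\eta.
\end{equation}

We also record some properties of \eqref{eq:eps2}. With $t=n^{-1/2}$, uniformly in $\ba$ and $\bw$,
\begin{equation}\label{eq:epsrange}
t^{1-a_k}\leq\epsilon_{n,k}(\ba,\bw)\leq Ct^{1-a_k}\log n.
\end{equation}
The first inequality holds because $w_{kl}\leq1$ and $\max(h^{\alpha_k-1},t/h)\geq t^{1-a_k}$ for all $h>0$. For the second, choose $2^{-l}\asymp t^{a_k}$ and use the lower bound on $w_{kl}$. A minimizing step $h_k$ has $h_k^{\alpha_k-1}\leq\epsilon_{n,k}$ and $t/h_k\leq\epsilon_{n,k}$, so
\begin{equation}\label{eq:hrange}
t^{a_k}/(C\log n)\leq h_k\leq Ct^{a_k}\log n.
\end{equation}
In particular, only finitely many $l$ matter, and $\epsilon_{n,k}(\ba,\bw)$ is a continuous nondecreasing function of $a_k$ alone.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Take $r_0$ from Lemma \ref{lem:linear}. Since $\nabla f(\bmu)=\bm0$, we have $\bmu\in\cG$. Let $\bx\in\cN$ satisfy $|D_k\widehat f(\bx)|\leq\epsilon_k$ for all $k$. Then $|D_kf(\bx)|\leq2\epsilon_k$ and $\bx\in\cB(\bmu,r_0)$. Lemma \ref{lem:linear} gives $\|\bx-\bmu\|\leq\|\nabla f(\bx)\|/\lambda\leq t^{1/2}$, and then, if $t_1$ is small,
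\[
|(\bH(\bx-\bmu))_k|\leq2\epsilon_k+t^{1-a_k}\leq3\epsilon_k.
\]
Thus $\cG$ lies in the convex set $\bmu+3\bH^{-1}\cQ(\beps)$. As $\det\bH\geq(2\lambda)^d$, the volume of this set is at most $(3/\lambda)^d\prod_k\epsilon_k$.
\end{proof}

All the lower bounds rest on the next lemma. Let $f_0$ be interior, with mode $\bmu_0$. By Lemmas \ref{lem:approx} and \ref{lem:linear}, $-\nabla f_0$ is a $C^1$ diffeomorphism, with bounded Jacobian, from a ball around $\bmu_0$ onto a neighborhood of $\bm0$. Its inverse $\bx(\bv)$ satisfies $\|\bx(\bv)-\bmu_0\|\leq\|\bv\|/\lambda$.

\begin{lemma}\label{lem:lower}
Let $\cC_n$ be honest, $f_0$ interior and $\eta>0$. There is $c>0$ such that, for large $n$,
\[
P_{f_0}(\bx(\bv)\in\cC_n)\geq1-\gamma-\eta\qquad\text{for all }\bv\in c\,\cU.
\]
Here $\cU=\cU_n$ for the single stage design. For a sequential design, $\cU=\cU_n(\bw)$ for an allocation $\bw$ that depends on $n$, $f_0$ and the design.
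\end{lemma}

\begin{proof}
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$, and write $\by=\bx-\bmu_0$. We compare $f_0$ with $f=f_0+\psi$. For any design, the chain rule for the Kullback--Leibler divergence gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_{f_0},P_f)=\frac1{2\sigma^2}\,\E_{f_0}\sum_{i=1}^n\psi(\bX_i)^2.
\end{equation}

\emph{Single stage design.} Let $\bv\in c\cQ(\beps_n(\ba))$ with $\ba\in\cA$. Put $t=s_n(\ba)$, $h_k=t^{a_k}$ and
\[
\psi(\bx)=\bv^T\by\prod_{k=1}^d\chi(y_k/h_k).
\]
Since $|v_k|h_k\leq ct$, rescaling shows that $\|\psi\|_{\ba}\leq Cc$ and $\|\psi\|_\infty\leq dct$. All derivatives of $\psi$ up to order two are $O(t^{1-2\ua})=o(1)$. The divergence \eqref{eq:KL} is at most $Cc^2nt^{2+|\ba|}=Cc^2$.

\emph{Sequential design.} Let $Z_{ik}=X_{ik}-\mu_{0k}$, and define
\[
u_{kl}=\frac1n\E_{f_0}\sum_{i=1}^n4^lZ_{ik}^2\,1\{|Z_{ik}|\leq2^{-l}\},\qquad w_{kl}=\frac{(l+1)^{-2}+u_{kl}}4.
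\]
Summing a geometric series gives $\sum_lu_{kl}\leq4/3$, so $\bw$ is an allocation. Let $\bv\in c\cQ(\beps_n(\ba,\bw))$ with $\ba\in\cA$, and put $t=n^{-1/2}$. Let $l_k$ be the least $l$ with $nw_{kl}4^{-l/a_k}\leq1$, and set $h_k=2^{-l_k}$. For $n>4$ we have $l_k\geq1$. The failure of the inequality at $l_k-1$ implies
\[
\epsilon_{n,k}(\ba,\bw)\leq(2h_k)^{\alpha_k-1},\qquad h_k>t^{a_k}/2.
\]
In particular $l_k\lesssim\log n$, so $h_k^{\alpha_k}\leq(nw_{kl_k})^{-1/2}\lesssim t\log n$ and $h_k\to0$. This time we take an additive perturbation,
\[
\psi(\bx)=\sum_{k=1}^dv_ky_k\chi(y_k/h_k).
\]
Since $|v_k|\leq Cch_k^{\alpha_k-1}$, we have $\|\psi\|_{\ba}\leq Cc$. All derivatives up to order two are $O(\max_kh_k^{\alpha_k-2})=o(1)$. The divergence \eqref{eq:KL} is at most
\[
C\sum_kv_k^2h_k^2\,nu_{kl_k}\leq Cc^2\sum_knw_{kl_k}h_k^{2\alpha_k}\leq Cc^2.
\]

\emph{Conclusion.} In both cases, uniformly in $\ba$ and $\bv$, we have $\|\bx(\bv)-\bmu_0\|=o(t^{1/2})=o(\min_kh_k)$. Thus $\nabla\psi(\bx(\bv))=\bv$, and $\bx(\bv)$ is a critical point of $f$. The eigenvalues of $-\nabla^2f_0(\bmu_0)$ are at least $4\lambda$. So for large $n$, those of $-\nabla^2f$ are at least $2\lambda$ on a fixed ball around $\bmu_0$. On that ball, $f(\bx(\bv))-f(\bx)\geq\lambda\|\bx-\bx(\bv)\|^2$. The same inequality holds outside it, because the left side is at least $2\lambda\|\bx-\bmu_0\|^2-o(1)$. For small $c$ we also have $\|f\|_{\ba}\leq R$.

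Hence $f\in\cF_{\ba}$ and $\bmu(f)=\bx(\bv)$. Honesty and Pinsker's inequality give $P_{f_0}(\bx(\bv)\in\cC_n)\geq1-\gamma-o(1)-Cc$, and it remains to take $c$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:known}]
(i) Write $s=s_n(\ba)$, $h_k=s^{a_k}$, $\widehat f=\widehat f_{\ba}$ and $\cN=\cB(\widetilde\bmu_{\ba},s^{\ua})$. By Lemmas \ref{lem:approx} and \ref{lem:noise}, for any $\zeta>0$ and with probability tending to one,
\[
\lambda\|\widetilde\bmu_{\ba}-\bmu\|^2\leq2\sup_\Omega|\widehat f-f|\leq n^\zeta s.
\]
As $2\ua<1$ and $s\leq n^{-1/(2+d)}$, the right side is $o(s^{2\ua})$ for small $\zeta$. On this event $\bmu\in\cN\subset\bmu+\cQ(2\bh)$. The same two lemmas, applied on this nonrandom box, give
\begin{equation}\label{eq:key}
P_f(\bmu\in\cN)\to1,\qquad\sup_{\cN}|D_k\widehat f-D_kf|=O_P(\epsilon_{n,k}),\quad k=1,\dotsc,d,
\end{equation}
uniformly in $\ba\in\cI$ and $f\in\cF_{\ba}$. Since $\max_k\epsilon_{n,k}=o(s^{1/2})$, Lemma \ref{lem:basic} applies with $t=s$. It yields honesty for a constant $\rho$ that does not depend on $\ba$. The volume bound holds by construction. Finally, $\cC_{n,\ba}$ is contained in the hull $\cG$ formed with tolerances $\rho'\beps_n$, for any $\rho'\geq\rho$. Lemma \ref{lem:basic} and \eqref{eq:key}, with $\rho'$ large, give the last claim.

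(ii) Take $c$ from Lemma \ref{lem:lower} with $\eta/2$, and put $v_k=c\,\epsilon_{n,k}\operatorname{sign}((\bH^{-1}\bu)_k)$. Lemma \ref{lem:linear} shows that $(\bH(\bx(\bv)-\bmu_0))_k=v_k+o(\epsilon_{n,k})$. Therefore
\[
\bu^T(\bx(\bv)-\bmu_0)=(c+o(1))\sum_k|(\bH^{-1}\bu)_k|\,\epsilon_{n,k}.
\]
Every number between $\bu^T\bmu_0$ and $\bu^T\bx(\bv)$ equals $\bu^T\bx(\theta\bv)$ for some $\theta\in[0,1]$. It thus belongs to the projection of $\cC_n$ with probability at least $1-\gamma-\eta/2$. Apply \eqref{eq:pratt} on this interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single} and Remark \ref{rem:design}]
We have $\epsilon_{n,k}(\ba)=n^{-y_k}$, where
\[
y_k=\frac{1-a_k}{2+|\ba|},\qquad\text{or equivalently}\qquad a_k=1-\frac{(d+2)y_k}{1+|\by|}.
\]
Both maps are Lipschitz. Hence each group has diameter $O(1/\log n)$, and its representative $\bb$ satisfies $\epsilon_{n,k}(\bb)\asymp\epsilon_{n,k}(\ba)$ for every $\ba$ in the group. Summing the volume bounds of the sets $\cC_{n,\bb}$ and using \eqref{eq:types}, we find that the union has volume at most $C\vol(\cU_n)$. Every $f\in\cF_{\cA}$ lies in $\cF_{\bb}$ for some representative, so the union is honest by the uniformity in \eqref{eq:key}. This proves (U).

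The set $\{\bx(\bv):\bv\in c\,\cU_n\}$ has volume $\gtrsim\vol(\cU_n)$, because $\nabla f_0$ has a bounded Jacobian. Lemma \ref{lem:lower} and \eqref{eq:pratt} now give (L).

For an arbitrary design fixed in advance, use the quadratics \eqref{eq:quad} with $\bz$ uniform on $[2\tau,1-2\tau]^d$, and the single stage perturbation. Each design point falls in the support $\bz+\cQ(\bh)$ of $\psi$ with probability at most $C\prod_kh_k$. So the average of \eqref{eq:KL} over $\bz$ is at most $Cc^2$. By Jensen's inequality, the conclusion of Lemma \ref{lem:lower} holds on average over $\bz$, and integrating over $\bv$ proves the remark.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:single}]
Writing $\ba$ as a convex combination of vertices shows that $\Lambda-|\ba|\geq c\dist(\ba,F)$ on $\cA$, where constants may now depend on $\cA$. Take a maximal $(1/\log n)$-separated subset of $\cA$, and let $\cA_i$, $i\geq1$, consist of its points with $i-1\leq\dist(\ba,F)\log n<i$. Since $F$ is covered by $O((\log n)^q)$ balls of radius $1/\log n$,
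\begin{equation}\label{eq:shell}
\#\cA_i\lesssim i^d(\log n)^q,\qquad(\Lambda-|\ba|)\log n\geq c(i-1)\quad\text{for }\ba\in\cA_i.
\end{equation}
The sides of $\cQ(\beps_n(\ba))$ change by bounded factors when $\ba$ moves by $1/\log n$, and its volume is $2^dn^{-(d-|\ba|)/(2+|\ba|)}$. Therefore
\[
\vol(\cU_n)\lesssim n^{-(d-\Lambda)/(2+\Lambda)}(\log n)^q\sum_{i\geq1}i^de^{-ci}.
\]
Conversely, for any fixed $L$, the face $F$ contains $\gtrsim(\log n)^q$ points that are $(L/\log n)$-separated. For large $L$ their types are distinct, and \eqref{eq:types} gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pilot}]
Suppose first that $1/\ua>1+\sqrt{1+d/2}$, which is equivalent to $(1-\ua)/(2+d\ua)>\ua/2$. Form the kernel estimator $\widehat f$ with $\ba=\ua\bm1$ from $\lfloor n/2\rfloor$ uniform observations, and let $\bx^*$ maximize it over $\Omega$. By Lemmas \ref{lem:approx} and \ref{lem:noise} and Assumption 3, $\bx^*$ is uniformly consistent. With probability tending to one it is therefore a critical point of $\widehat f$, and Lemma \ref{lem:linear} gives
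\[
\lambda\|\bx^*-\bmu\|\leq\|\nabla f(\bx^*)-\nabla\widehat f(\bx^*)\|\leq n^{\zeta-(1-\ua)/(2+d\ua)}
\]
for any fixed $\zeta>0$. Project $\bx^*$ onto $[\tau,1-\tau]^d$ to obtain $\widetilde\bmu$.

In general, suppose that $\bmu$ has been located in a box in $[\tau,1-\tau]^d$ with sides $O(n^{-\theta})$, where $0\leq\theta<1/4$. Choose $\theta<\theta'<(1+d\theta)/(4+d)$, and spread a fixed fraction of the observations evenly over a grid of mesh $n^{-\theta'}$ in the box. With probability tending to one, the largest error of the sample means is
\[
O\bigl(n^{-\{1-d(\theta'-\theta)\}/2}\sqrt{\log n}\bigr)=o(n^{-2\theta'}).
\]
The Hessian is bounded, so some grid point has value at least $f(\bmu)-Cn^{-2\theta'}$. By Assumption 3, the point with the largest sample mean is within $O(n^{-\theta'})$ of $\bmu$. Starting from $\theta=0$, finitely many such steps bring $\theta$ as close to $1/4$ as we wish, and $1/4>\ua/2$.
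\end{proof}

\begin{proof}[Proof of Theorem \ref{th:seq}]
Property (L) follows from Lemma \ref{lem:lower} and \eqref{eq:pratt}, as in Theorem \ref{th:single}. For (U), put $t=n^{-1/2}$, and let $L_n$ denote a fixed power of $\log n$ that may change from line to line. All the bounds below are uniform in $\cA$ and $\bw$.

By \eqref{eq:epsrange}, $J\leq L_n$. The last stage uses at most $c_0n\{(p+1)^d+d(p+1)\}+L_n$ observations, which is below $n/2$ for small $c_0$ and large $n$. As $\epsilon_{n,k}$ is continuous and nondecreasing in $a_k$, each representative has the type of its group. So \eqref{eq:types} bounds the volume of \eqref{eq:union2} by $C\rho^d\vol(\cU_n(\bw))$.

Let $f\in\cF_{\cA}$, and choose a representative $\bb$ with $f\in\cF_{\bb}$. Write $\widehat f=\widehat f_{\bb}$, $\epsilon_{n,k}=\epsilon_{n,k}(\bb,\bw)$ and $\cN=\cB(\widetilde\bmu,r_n)$. By Lemma \ref{lem:basic} and \eqref{eq:epsrange}, honesty will follow once we verify \eqref{eq:key}. Its first assertion is Proposition \ref{prop:pilot}. For the second, we condition on $\widetilde\bmu$.

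On the line through $\widetilde\bmu$ parallel to $\be_k$, the function $\widehat f$ is the univariate interpolant of the sample means $\overline Y$. Hence
\[
D_k\widehat f(\widetilde\bmu)=h_k^{-1}\sum_{i=0}^p\omega_i\overline Y(\widetilde\bmu+ih_k\be_k),
\]
with fixed weights $\omega_i$ that make the formula exact for polynomials of degree $p$. By Taylor's theorem its bias is $O(h_k^{1/b_k-1})$. By step 2 its standard deviation is $O(h_k^{-1}(nw_{kl})^{-1/2})$, where $h_k=2^{-l}$. Therefore
\begin{equation}\label{eq:center}
D_k(\widehat f-f)(\widetilde\bmu)=O_P(\epsilon_{n,k}).
\end{equation}

To pass from $\widetilde\bmu$ to $\cN$, we bound second derivatives on the box $\cQ^*=\widetilde\bmu+\cQ(p\bh)$. By \eqref{eq:hrange}, we have $\cN\subset\cQ^*\subset\Omega$ for large $n$. Let $g$ be the Taylor polynomial of total degree $p$ of $S_{\bb,t}f$ at $\widetilde\bmu$. If $|\br'|=p+1$, then $\br'^T\bb>1$, so Lemma \ref{lem:approx} gives $|D^{\br'}S_{\bb,t}f|\leq L_nt^{1-\br'^T\bb}$. Taylor's theorem, \eqref{eq:hrange} and \eqref{eq:approx1} then yield
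\[
\sup_{\cQ^*}|D^{\br}(f-g)|\leq L_nt^{1-\br^T\bb},\qquad|\br|\leq2.
\]
Each grid point carries at least $c_0n/J$ observations. Consequently $\widehat f-g$ is a polynomial of degree at most $p$ in each variable whose values on the grid are $O_P(L_nt)$. Rescaling by $\bh$ and using the equivalence of norms on this finite-dimensional space, we obtain $\sup_{\cQ^*}|D^{\br}(\widehat f-g)|=O_P(L_nt^{1-\br^T\bb})$. It follows that
\[
\sup_{\cQ^*}|D_jD_k(\widehat f-f)|=O_P(L_nt^{1-b_j-b_k}).
\]
So the oscillation of $D_k(\widehat f-f)$ over $\cN$ is
\[
O_P(r_nL_nt^{1-\ua-b_k})=O_P(n^{-\delta}L_nt^{1-b_k})=o_P(\epsilon_{n,k}).
\]
Together with \eqref{eq:center}, this proves \eqref{eq:key} and hence (U).

Finally, let $\cA=\{\ba\}$. Putting mass $1/2$ on a step $2^{-l}\asymp t^{a_k}$ gives $\epsilon_{n,k}(\ba,\bw)\lesssim t^{1-a_k}$ for all $k$. In view of \eqref{eq:epsrange}, any allocation within a factor of two of the infimum has $\epsilon_{n,k}(\ba,\bw)\asymp t^{1-a_k}$. Also, $\cU_n(\bw)$ contains $\prod_k[-t^{1-a_k},t^{1-a_k}]$ for every $\bw$. The proof of Theorem \ref{th:known} from \eqref{eq:key} onward now applies with $t$ in place of $s$.
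\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:seq}]
(i) For each $\ba\in\cA$ and each $k$, put mass $1/(2\#\cA)$ on a step $2^{-l}\asymp n^{-a_k/2}$, in addition to the compulsory masses. Then $\epsilon_{n,k}(\ba,\bw)\lesssim n^{-(1-a_k)/2}$. The reverse bound for all allocations is in \eqref{eq:epsrange}.

(ii) Put $N=n/\log n$, and for $k\notin T$ let $a_k^*$ be the value of $a_k$ on $F$. For the upper bound, choose an allocation with
\[
w_{kl}\gtrsim\frac1{\log n}\quad(k\in T,\ l\leq\log_2n),\qquad w_{kl}\gtrsim\bigl(1+|l-\tfrac12a_k^*\log_2n|\bigr)^{-2}\quad(k\notin T).
\]
Taking $2^{-l}\asymp N^{-a_k/2}$ and $2^{-l}\asymp n^{-a_k/2}$ respectively, we get
\[
\epsilon_{n,k}(\ba,\bw)\lesssim
\begin{cases}
N^{-(1-a_k)/2},&k\in T,\\
n^{-(1-a_k)/2}(1+|a_k-a_k^*|\log n),&k\notin T.
\end{cases}
\]
These bounds change by bounded factors when $\ba$ moves by $1/\log n$. For $\ba$ in the set $\cA_i$ of \eqref{eq:shell}, their product is at most a constant times
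\[
n^{-(d-\Lambda)/2}(\log n)^{\kappa}\,i^de^{-ci}(\log n)^{di/\log n}.
\]
The last factor is at most $e^{ci/2}$ for large $n$. Summing with the help of \eqref{eq:shell} gives the upper bound.

For the lower bound, let $\bw$ be arbitrary and $0<\zeta<1$. For $k\in T$, call a value $a_k\in[\la,\ua]$ \emph{favored} if $\epsilon_{n,k}(\ba,\bw)<\zeta N^{-(1-a_k)/2}$. By \eqref{eq:eps2}, there is then an $l$ for which $x_l=4^{-l}N^{a_k}$ satisfies
\[
x_l<1\qquad\text{and}\qquad\zeta^2w_{kl}x_l\log n>1.
\]
Thus the favored values have Lebesgue measure at most
\[
\zeta^2\log n\sum_lw_{kl}\int x_l\,1\{x_l<1\}\,da_k\leq\frac{\zeta^2\log n}{\log N}\leq2\zeta^2.
\]
For $k\in T$, the coordinate $a_k$ is a nonconstant affine function on $F$, so it has a bounded density under the uniform distribution on $F$. For a small $\zeta$ not depending on $n$ or $\bw$, at least half of $F$ therefore has no favored coordinate. For any fixed $L$, this part of $F$ contains $\gtrsim(\log n)^q$ points that are $(L/\log n)$-separated.

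For each such point, $\cU_n(\bw)$ contains the box with half-sides $\zeta N^{-(1-a_k)/2}$ for $k\in T$ and $n^{-(1-a_k)/2}$ for $k\notin T$. These boxes have volume $\asymp n^{-(d-\Lambda)/2}(\log n)^\kappa$, and their types are distinct if $L$ is large. Now apply \eqref{eq:types}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex}]
The probability measures on $\cI^m$ form a weakly compact set, and the budget constraint and the winning event for each $\ba$ are closed subsets of $\cI^m$. By the portmanteau theorem, an optimal strategy exists and the nondecreasing function $\Gamma_m$ is left-continuous. Write $t=t_n$.

(i) Draw $\bb^1,\dotsc,\bb^m$ from an optimal strategy, independently of the data, and fix a small $\zeta>0$. It suffices to construct $m$ convex sets of volume at most $n^{C\zeta}t^{d-\Gamma}$, with $C$ independent of $\zeta$, that have the following property. Whenever $f\in\cF_{\ba}$, $\ba\in\cA$ and $\ba\leq\bb^i$ for some $i$, their union covers $\bmu$ with probability tending uniformly to one.

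In the sequential case, use \eqref{eq:union2} for the family $\{\bb^1,\dotsc,\bb^m\}$, with the allocation from the proof of Corollary \ref{cor:seq}(i) and $\rho=n^\zeta$. The claim follows from \eqref{eq:key} and Lemma \ref{lem:basic}.

In the single stage case, we construct one set for each $\bb\in\{\bb^1,\dotsc,\bb^m\}$. The kernel estimator for $\cF_{\bb}$ would be too slow, so we combine several others. Round the coordinates of the elements of $\cA$ upward to a finite grid in $[\la,\ua]$ of mesh at most $\zeta$ that contains $\ua$. Let $\ba^1,\dotsc,\ba^M$ be the rounded vectors that are at most $\bb+\zeta\bm1$. If there are none, report the empty set. Otherwise put $S_j=S_{\ba^j,s_n(\ba^j)}$, let $I$ be the identity operator, and define
\[
\widehat f=\sum_{j=1}^M\Bigl\{\prod_{j'<j}(I-S_{j'})\Bigr\}\widehat f_{\ba^j},\qquad\text{so that}\qquad f-\E\widehat f=\prod_{j=1}^M(I-S_j)f.
\]
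The operators $I-S_j$ commute with each other and with differentiation. They are bounded in the supremum norm, and their kernels have shrinking supports.

If $f\in\cF_{\ba}$ with $\ba\in\cA$ and $\ba\leq\bb$, then $f\in\cF_{\ba^j}$ for some $j$. Applying that factor first, we can bound the bias on $\Omega$ by \eqref{eq:approx1}. Lemma \ref{lem:noise} bounds each stochastic term. Since $s_n(\ba^j)\leq n^{d\zeta}t$ and $\ba^j\leq\bb+\zeta\bm1$ for all $j$, we obtain
\[
\sup_\Omega|D^{\br}(\widehat f-f)|\leq n^{(d+3)\zeta}t^{1-\br^T\bb},\qquad|\br|\leq1,
\]
with probability tending to one. Let $\cN$ be the ball of radius $r_0/2$ around a maximizer of $\widehat f$ over $[\tau,1-\tau]^d$, and let $\epsilon_k=n^{(d+3)\zeta}t^{1-b_k}$. On this event, for small $\zeta$ and large $n$, the hypotheses of Lemma \ref{lem:basic} hold for the class $\cF_{\bb}$. So $\cC(\widehat f,\cN,\beps)$ has the required properties.

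(ii) Write $\cC_n=\cK_1\cup\dotsb\cup\cK_m$ with $\cK_i$ convex, and fix $0<\eta<(1-\gamma)/3$. For the quadratic \eqref{eq:quad}, $\bx(\bv)=\bz+\bv/(4\lambda)$. By Lemma \ref{lem:lower}, \eqref{eq:pratt} and \eqref{eq:epsrange}, there is $c>0$ such that the boxes $\cQ_{\ba}=\bz+c\prod_k[-t^{1-a_k},t^{1-a_k}]$ satisfy, for large $n$,
\[
P_{f_0}\bigl(\vol(\cC_n\cap\cQ_{\ba})\geq\eta\vol(\cQ_{\ba})\bigr)\geq1-\gamma-2\eta,\qquad\ba\in\cA.
\]
We turn the region into a strategy for the game. Let $E_i$ be the compact set of those $\ba\in\cA$ for which $\cK_i$ covers at least a fraction $\eta/m$ of $\cQ_{\ba}$. Let $\bb^i$ be the coordinatewise maximum of $E_i$, or $\la\bm1$ if $E_i$ is empty. By the last display, these vectors win against each $\ba\in\cA$ with probability at least $1-\gamma-2\eta$.

Suppose that $E_i$ is not empty. For each $k$, choose $\ba\in E_i$ with $a_k=b_k^i$. By Fubini's theorem, $\cK_i$ contains a segment $I_k$ parallel to $\be_k$ of length at least $2c(\eta/m)t^{1-b_k^i}$. By convexity, $\cK_i$ contains the Minkowski average $(I_1+\dotsb+I_d)/d$, which is a box. Hence
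\begin{equation}\label{eq:chord}
\vol(\cC_n)\geq\Bigl(\frac{2c\eta}{md}\Bigr)^dt^{\,d-|\bb^i|}.
\end{equation}

Assume that the event $\{\vol(\cC_n)\geq t^{d-\Gamma+\delta}\}$ has probability tending to zero along a subsequence. On this event, reset all $\bb^i$ to $\la\bm1$. Off it, \eqref{eq:chord} gives $|\bb^i|\leq\Gamma-\delta/2$ for large $n$ whenever $E_i$ is not empty. That case has positive probability, so the vector $\la\bm1$ satisfies the same bound. We conclude that $\Gamma_m(1-\gamma-3\eta)\leq\Gamma-\delta/2$. As $\eta$ is arbitrarily small, this contradicts left-continuity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
(i) The coordinatewise maximum of $\cA$ always wins. Conversely, for each $k$ choose an element of $\cA$ with the largest $k$th coordinate. A strategy of level $1-\gamma$ dominates all $d$ of them with probability at least $1-d\gamma>0$, which forces the stated budget.

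(ii) Dominating $j$ given elements of $\cA$ with one vector costs exactly $d\la+j(\ua-\la)$. The expected number of dominated elements must be at least $(1-\gamma)d$, so the budget must allow some $j$ with $mj\geq(1-\gamma)d$. Conversely, for such a $j$, choose $\min(mj,d)$ elements uniformly at random and divide them into at most $m$ groups of size at most $j$.

(iii) If $|\bb|\leq\Lambda+x$, every $\ba\in\cA$ with $\ba\leq\bb$ is within distance $x$ of $\bb$. These points form a fraction $O(x^q)$ of $\cA$. Averaging the winning probability over uniform $\ba\in\cA$ gives $\Gamma_m(\pi)-\Lambda\gtrsim(\pi/m)^{1/q}$. For the reverse bound, cover $\cA$ by at most $m$ subsets of diameter $O(m^{-1/q})$ and take their coordinatewise suprema.

For the last assertion, we need only consider those $n$ with $m_n\leq(\log n)^q$. Form the strategy in the proof of Theorem \ref{th:convex}(ii) with $\eta=(1-\gamma)/4$. The constant $c$ in \eqref{eq:chord} does not depend on $m$, so the assumed volume bound gives $|\bb^i|\leq\Lambda+C\log\log n/\log n$ for all $i$. This strategy wins with probability at least $(1-\gamma)/2$. Hence $m_n^{-1/q}\lesssim\log\log n/\log n$.
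\end{proof}

\section{Appendix}\label{sec:app}
The first lemma is a form of the classical embedding theorem for anisotropic spaces \cite{Nik}. We include a proof because the constants must be uniform in $\ba$.

\begin{lemma}\label{lem:approx}
There is $t_0>0$ such that the following holds for all $\ba\in\cI$, $\|f\|_{\ba}\leq R$ and $t\leq t_0$. The function $f$ is twice continuously differentiable on $\Omega'$, and on this set
\begin{align}
|D^{\br}(S_{\ba,t}f-f)|&\leq Ct^{1-\br^T\ba},&&|\br|\leq2,\label{eq:approx1}\\
|D^{\br}S_{\ba,t}f|&\leq C_{\br}\log(1/t)\max(1,t^{1-\br^T\ba}),&&\text{all }\br.\label{eq:approx2}
\end{align}
In particular, the derivatives of $f$ up to order two are uniformly bounded on $\Omega'$.
\end{lemma}

\begin{proof}
Choose $t_0$ with $t_0^{\la}=\tau/16$, and write $S_t=S_{\ba,t}$. Smoothing one coordinate at a time and applying Taylor's theorem in that coordinate gives $|S_tf-f|\leq Ct$ on $[\tau/16,1-\tau/16]^d$. Also, $\|D^{\br}K_{\ba,t}\|_1\leq C_{\br}t^{-\br^T\ba}$. The identities $S_t^2-S_{t/2}^2=(S_t+S_{t/2})(S_t-S_{t/2})$ and $S_t^2-S_t=S_t(S_t-I)$ therefore imply that, on a neighborhood of $\Omega'$,
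\[
|D^{\br}(S_t^2-S_{t/2}^2)f|+|D^{\br}(S_t^2-S_t)f|\leq C_{\br}t^{1-\br^T\ba}.
\]
For $|\br|\leq2$ the exponent is at least $1-2\ua>0$. Summing over $t,t/2,t/4,\dotsc$ proves the differentiability of $f$ and \eqref{eq:approx1}. For \eqref{eq:approx2}, sum instead over $2t,4t,\dotsc$, up to the value $t'\in(t_0/2,t_0]$. There are $O(\log(1/t))$ terms, and $|D^{\br}S_{t'}^2f|\leq C_{\br}$.
\end{proof}

The second lemma shows that each partial derivative can be linearized at its own accuracy, on a ball much larger than the error of the mode.

\begin{lemma}\label{lem:linear}
There is $r_0\in(0,\tau/2]$ such that, for all $\ba\in\cI$ and $f\in\cF_{\ba}$, the eigenvalues of $\bH$ are at least $2\lambda$ and those of $-\nabla^2f$ are at least $\lambda$ on $\cB(\bmu,r_0)$. On this ball, $\|\nabla f(\bx)\|\geq\lambda\|\bx-\bmu\|$. Moreover, uniformly in $\ba$ and $f$ as $t\to0$,
\[
\sup_{\|\bx-\bmu\|\leq t^{1/2}}|D_kf(\bx)+(\bH(\bx-\bmu))_k|=o(t^{1-a_k}).
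\]
\end{lemma}

\begin{proof}
The claim about $\bH$ follows from Assumption 3. For $\|\bx-\bmu\|\leq t^{1/2}$, comparison with $S_{\ba,t}f$ through Lemma \ref{lem:approx} gives
\[
|D_jD_kf(\bx)-D_jD_kf(\bmu)|\leq Ct^{1-\ua-a_k}+Ct^{1/2}\log(1/t)\max(1,t^{1-2\ua-a_k}).
\]
The right side tends to zero uniformly, which provides $r_0$. The lower bound on the gradient then follows from strong concavity. Integrating along the segment from $\bmu$ to $\bx$ bounds the linearization error by
\[
Ct^{1-a_k}\bigl\{t^{1/2-\ua}+\log(1/t)\max(t^{\la},t^{1-2\ua})\bigr\}=o(t^{1-a_k}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Under the single stage design, let $\|f\|_\infty\leq R$, $\ba\in\cI$, $s=s_n(\ba)$, $h_k=s^{a_k}$ and $Z=\widehat f_{\ba}-\E\widehat f_{\ba}$. For each $\br$ and $\zeta>0$, uniformly in $f$, $\ba$ and $\bx$,
\[
\sup_{\bx+\cQ(2\bh)}|D^{\br}Z|=O_P(s^{1-\br^T\ba}),\qquad\sup_{[0,1]^d}|D^{\br}Z|=o_P(n^\zeta s^{1-\br^T\ba}).
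\]
\end{lemma}

\begin{proof}
For $\nu\geq2$ we have $\E|Y_1D^{\br}K_{\ba,s}(\bx-\bX_1)|^\nu\lesssim s^{-\nu\br^T\ba-(\nu-1)|\ba|}$. As $ns^{|\ba|}=s^{-2}$, Rosenthal's inequality gives
\[
\E|D^{\br}Z(\bx)|^\nu\lesssim s^{-\nu\br^T\ba}(s^\nu+s^{2\nu-2})\lesssim s^{\nu(1-\br^T\ba)}.
\]
Take $\nu>d$, rescale the box $\bx+\cQ(2\bh)$ to a fixed cube, and apply the Sobolev inequality $\|g\|_\infty\lesssim\|g\|_\nu+\sum_k\|D_kg\|_\nu$. The last display, for $\br$ and for $\br+\be_k$, shows that the supremum over the box obeys the same moment bound. This proves the first claim. The unit cube is covered by $O(n)$ such boxes, so the second follows from Markov's inequality with $\nu\zeta>1$.
\end{proof}

\end{document}
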